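\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbs}{\mathbb S}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calL}{\mathcal L}
\newcommand{\calV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\def\d{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cond}{cond}

\title[The cut locus is sticky]{Collective optimization on $SO(3)$ and real projective spaces: the cut locus is sticky}
\author{Claude}
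\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine the large-$\alpha$ limit of the intrinsic consensus-based optimization dynamics of Huang, Kim and Park, run without geometric cutoffs on $\mathbb{RP}^d$ and in particular on $SO(3)$. The Laplace principle suggests that the limit is obtained by replacing the weighted swarm with the global minimizer. We prove that this is false. The limit is a diffusion that sticks to the cut locus of the minimizer, and its stickiness is an explicit function of the Hessian of the objective at the minimizer. This holds for the mean-field dynamics and for systems of polynomially many particles. The largest multiplicity of an eigenvalue of the Hessian then decides the long-time behavior of the limit. The variance decays exponentially if this multiplicity is at most $d-2$, decays like $t^{-1/2}$ if it is $d-1$, and does not tend to zero if it is $d$.
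\end{abstract}

\maketitle

\section{Introduction}

Consensus-based optimization (CBO) \cite{PTTM} minimizes a function $\calE$ without using its derivatives. Particles drift toward an average of the swarm taken with the weight $w_\alpha=e^{-\alpha\calE}$, and each particle receives a noise proportional to its distance from that average. Convergence results are available in Euclidean space \cite{CCTT,FKR} and, for models defined through an embedding, on spheres \cite{FHPS} and Stiefel manifolds \cite{HKKKY}.

\medskip
\noindent\textbf{The large-$\alpha$ regime.}
The global convergence theory of Fornasier, Klock and Riedl \cite{FKR} rests on the Laplace principle. For large $\alpha$, the weighted average is close to the global minimizer $x^*$, so a particle approximately solves $\d Y=\lambda(x^*-Y)\d t+\sigma|x^*-Y|\d B$. This equation retains no information about $\calE$ other than $x^*$, and its variance decays at the rate $2\lambda-d\sigma^2$.

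Huang, Kim and Park \cite{HKP} recently introduced an intrinsic version of CBO on a Riemannian manifold $M$, in which the drift at $x$ is the weighted average of the vectors $\log_xy$. The corresponding \emph{ideal process} is
\begin{equation}\label{ideal}
\d Y_t=\lambda\log_{Y_t}x^*\,\d t+\sigma\dist(Y_t,x^*)\,\d B^M_t ,
\end{equation}
where $B^M$ is Brownian motion on $M$. They use cutoffs to confine the swarm to a convex ball containing $x^*$. For large $\alpha$, they prove that
\[
\calV[\rho_t]:=\frac12\int_M\dist(x,x^*)^2\,\d\rho_t(x)
\]
decays exponentially down to any prescribed accuracy, at a rate that does not depend on $\calE$ \cite[Theorem 4.1]{HKP}. In their experiments they drop the cutoffs and start from the whole manifold. We ask whether the dynamics without cutoffs is still described by \eqref{ideal} when $\alpha$ is large.

\medskip
\noindent\textbf{Why projective spaces?}
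We study this question on $M=\mathbb{RP}^d$, $d\ge2$, with curvature one and diameter $\pi/2$. The dynamics is unchanged when the metric is multiplied by a constant. Hence $d=3$ is the rotation group $SO(3)$, one of the three test manifolds of \cite{HKP}. The cut locus of $x^*$ is the hypersurface
\[
\calC=\{\exp_{x^*}(\tfrac\pi2\theta):\theta\in T_{x^*}M,\ |\theta|=1\},
\]
and we label its points by $\pm\theta$.

\medskip
\noindent\textbf{The difficulty at the cut locus.}
At each point of $\calC$, the two shortest geodesics to $x^*$ leave in opposite directions. If the weighted swarm has width $\eps$, the vectors $\log_xy$ therefore nearly cancel in a thin layer around $\calC$. The drift repels particles from this layer, but the cancellation also weakens the noise. We shall see that the averaged field has size $\eps$ in a layer of thickness $\eps^2$. The time spent in a layer is proportional to its thickness divided by the diffusivity, so this time does not vanish as $\eps\to0$. To compute it, we need the averaged field up to an error $o(\eps)$, which is beyond the accuracy of the usual Laplace principle.

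\medskip
\noindent\textbf{The model and the assumptions.}
Fix $\lambda,\sigma>0$. We consider
\begin{equation}\label{model}
\begin{gathered}
\d X^i_t=\lambda u_t(X^i_t)\,\d t+\sigma|u_t(X^i_t)|\,\d B^{M,i}_t,\qquad i=1,\dots,N,\\
u_t(x)=\int_M\ell(x,y)\,\d\mu_t(y),\qquad \mu_t=\frac{w_\alpha\rho_t}{\int_Mw_\alpha\,\d\rho_t},
\end{gathered}
\end{equation}
where $\rho_t$ is the empirical measure of the particles. By $N=\infty$ we mean the McKean--Vlasov equation, in which there is one process and $\rho_t$ is its law. We make the following assumptions throughout.

\smallskip
\noindent\textbf{(L)} \textit{The kernel $\ell(x,y)\in T_xM$ is Borel, $|\ell|\le\pi/2$, and $\ell(x,y)=\log_xy$ whenever $\dist(x,y)<\pi/2-\delta$. Here $\delta\ge0$ is a tolerance.}

\smallskip
\noindent\textbf{(E)} \textit{$\calE$ is Lipschitz and has a unique minimizer $x^*$, with $\calE(x^*)=0$. There are $q\in\{1,2\}$, a positive definite matrix $H$, and a continuous function $\Pi$, positively homogeneous of degree $q+1$, such that}
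\[
\calE(\exp_{x^*}\eta)=(\eta\cdot H\eta)^{q/2}+\Pi(\eta)+o(|\eta|^{q+1})\qquad\text{as }\eta\to0 .
\]

\noindent\textbf{(I)} \textit{The initial positions are independent, with a smooth positive density $p_{\rm in}$.}

\smallskip
\noindent\textbf{(S)} \textit{We set $\eps:=\alpha^{-1/q}$ and let $\alpha\to\infty$. The kernel and the number of particles may depend on $\alpha$, subject to $\delta=o(\eps^2)$ and $\eps^{-2(d+2)(d+5)}\le N\le\infty$.}

\smallskip
The case $q=2$ covers objectives that are $C^3$ near a nondegenerate minimizer, and then $2H$ is the Hessian. The case $q=1$ covers the Ackley function used on $SO(3)$ in \cite{HKP}. For every $\delta>0$ there are Lipschitz kernels satisfying \textbf{(L)}, and for these \eqref{model} is well posed by the standard theory \cite{Sz}. Our results apply to every weak solution for every kernel in \textbf{(L)}. This includes $\delta=0$ with any convention on the cut locus, although we do not discuss existence in that case.

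\medskip
\noindent\textbf{Contributions.}
Our main results are the following.
\begin{itemize}
\item Each particle converges in law to the \emph{sticky} diffusion
\begin{equation}\label{sticky}
\begin{aligned}
\d\bar X_t&=\one_{\{\bar X_t\notin\calC\}}\big(\lambda\log_{\bar X_t}x^*\,\d t+\sigma\dist(\bar X_t,x^*)\,\d B^M_t\big),\\
\d\bar L_t&=\one_{\{\bar X_t\in\calC\}}\,b(\bar X_t)\,\d t,\qquad b(\theta):=c_q\sigma^2\tan\angle(\theta,H^{-1}\theta)
\end{aligned}
\end{equation}
(see Theorem \ref{T:limit}). Here $\bar L$ is the local time on $\calC$, and $c_q$ is the constant in \eqref{cq}, with $c_2=1/2$. Thus the limit is never the ideal process.
\item Let $2\lambda>d\sigma^2$, and let $m$ be the largest multiplicity of an eigenvalue of $H$. The limiting variance decays exponentially if $m\le d-2$ and is of exact order $t^{-1/2}$ if $m=d-1$. If $m=d$, an explicit positive fraction of the swarm is absorbed at the points farthest from $x^*$ (see Theorem \ref{T:long}).
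\item For every $H$, the exponential rate is at most $2(d+2)c_q\sigma^2(\cond H-1)$, however large $\lambda$ is (see Theorem \ref{T:rate}). Here $\cond H$ is the ratio of the extreme eigenvalues. In particular, consensus is slow when the minimum is well conditioned.
\end{itemize}
These results show that \cite[Theorem 4.1]{HKP} does not extend to the dynamics without cutoffs. The failure concerns consensus: the weighted measure $\mu_t$ still concentrates at $x^*$.

\medskip
Several ingredients have precedents. Hotz, Le and Wood \cite{HLW} showed that a cut locus of codimension one adds a term to the derivative of an averaged logarithm, and the steep slope of $u_t$ across $\calC$ is the same effect. It is classical that slowing a diffusion in a thin layer produces stickiness \cite{IM}. We refer to \cite{EP,SS} for the resulting equations and to \cite{APP} for multidimensional limit theorems. In those works the coefficients are prescribed, whereas here the layer is generated by the part of the swarm near $x^*$. We also use Sobolev estimates for empirical measures in the spirit of \cite{FM}, perturbed test functions \cite{EK}, and the argument of \cite{AGY,ELY} for the quadratic variation of a strict local martingale.

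Section \ref{sec:2} collects preliminaries and constructs the sticky process. In Section \ref{sec:3}, we refine the Laplace principle and describe $u_t$ near $\calC$. Section \ref{sec:4} contains the convergence proof, and Section \ref{sec:5} treats the long-time behavior. Section \ref{sec:6} gives examples on $SO(3)$. The preliminary lemmas are proved in Appendix \ref{sec:A}.

\section{Preliminaries}\label{sec:2}

\subsection{Lifting to the sphere}
We work on the double cover $\bbs^d\subset\bbr^{d+1}$. Functions and densities on $M$ become even functions, and vector fields become odd fields. We write $x^*=\pm e$, identify $T_{x^*}M$ with $e^\perp=\bbr^d$, and set
\[
x=\sqrt{1-Z^2}\,\theta+Ze,\quad\theta\in\bbs^{d-1},\qquad r(x):=\dist(x,x^*)=\arccos|Z| .
\]
Then $\calC=\{Z=0\}$, and
\begin{equation}\label{Lap}
\Delta=(1-Z^2)\partial_Z^2-d\,Z\,\partial_Z+(1-Z^2)^{-1}\Delta_\theta .
\end{equation}
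For $0<|x\cdot y|<1$, the logarithm of $M$ is
\begin{equation}\label{log}
\log_xy=\Big(\frac\pi2\sgn(x\cdot y)-\arcsin(x\cdot y)\Big)\frac{y-(x\cdot y)x}{\sqrt{1-(x\cdot y)^2}} .
\end{equation}
The equation \emph{driven by a field $v_t$} means the It\^o equation
\begin{equation}\label{SDE}
\d X=\Big(\lambda v_t(X)-\frac{d\sigma^2}2|v_t(X)|^2X\Big)\d t+\sigma|v_t(X)|(I-XX^\top)\,\d B,
\end{equation}
where $B$ is a Brownian motion in $\bbr^{d+1}$. Its generator is
\[
\calL_{v}:=\lambda v\cdot\nabla+\frac{\sigma^2}2|v|^2\Delta .
\]
System \eqref{model} is understood in this sense, with $v=u$ and independent $B^i$.

\subsection{The ideal process and the sticky process}
Let $u^*(x):=\log_xx^*$, with either geodesic chosen on $\calC$, and put
\[
\calL:=\calL_{u^*},\qquad\beta:=2\lambda/\sigma^2,\qquad\kappa:=2\lambda-d\sigma^2 .
\]
Since $\Delta r=(d-1)\cot r\le(d-1)/r$, we have
\begin{equation}\label{Lr}
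\calL r\le-\tfrac\kappa2r,\qquad\calL r^2\le-\kappa r^2\qquad\text{for }0<r<\pi/2 .
\end{equation}
Let $Y$ be the diffusion with generator $\calL$ and initial density $p_{\rm in}$, and let $T_\calC$ be its hitting time of $\calC$. Its local time $L$ on $\calC$ is defined by Tanaka's formula $\d|Z|=\sgn(Z)\,\d Z+\d L$, with $\sgn0=0$. We write $\partial_n$ for the derivative on $\calC$ in the direction $e$, taken from the side $Z\ge0$.

\begin{lemma}\label{L:Y}
The martingale problem for $\calL$ is well posed, and the following hold.
\begin{enumerate}
\item[(i)] Almost surely, $Y$ reaches neither $\pm e$ nor a given great sphere in $\calC$ of dimension at most $d-2$, unless it starts there. Moreover, $L_s>0$ for all $s>T_\calC$.
\item[(ii)] Let $F$ be invariant under $Z\mapsto-Z$, and of class $C^2$ on $\{Z\ge0\}$ outside a closed set that $Y$ does not reach. Then
\begin{equation}\label{Ito}
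\d F(Y_s)=\calL F(Y_s)\,\d s+\partial_nF(Y_s)\,\d L_s+\d M^F_s,
\end{equation}
where $M^F$ is a local martingale with $\d\langle M^F\rangle=\sigma^2r^2|\nabla F|^2\d s$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{A:Y}.
\end{proof}

Let $\gamma_1$ be the one-dimensional marginal of the probability density on $\bbr^d$ proportional to $e^{-|\xi|^q}$. The constant in \eqref{sticky} is
\begin{equation}\label{cq}
c_q:=\frac\pi2\gamma_1(0)\,\nu_1,\qquad\nu_1:=\int_\bbr|z|\gamma_1(z)\,\d z .
\end{equation}
For $q=2$ we have $\gamma_1(0)=\nu_1=\pi^{-1/2}$, so $c_2=1/2$.

Let $E_j\subset\bbr^d$ be the eigenspaces of $H$, and let $R_j(x)$ be the Euclidean distance from $x\in\bbr^{d+1}$ to $E_j$. We write $f\asymp g$ if $cg\le f\le Cg$ with constants $c,C>0$.

\begin{lemma}\label{L:b}
If $m=d$, then $b\equiv0$. If $m<d$, then $b\asymp\min_jR_j$ on $\calC$.
\end{lemma}
\begin{proof}
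See Appendix \ref{A:b}.
\end{proof}

\begin{definition}[Sticky process]\label{D:sticky}
With the convention $1/0=\infty$, we set
\[
D_s:=\int_0^s\frac{\d L}{b(Y)},\qquad A_t:=\inf\{s:s+D_s>t\},\qquad\bar X_t:=Y_{A_t}.
\]
\end{definition}

If $m<d$, then $Y$ never meets $\{b=0\}$ by Lemmas \ref{L:Y} and \ref{L:b}. In this case $D$ is finite and continuous, and
\begin{equation}\label{clock}
t=A_t+D_{A_t}.
\end{equation}
If $m=d$, then $\bar X_t=Y_{t\wedge T_\calC}$, so the cut locus is absorbing.

\subsection{A Sobolev estimate}
We need a standard energy estimate for degenerate parabolic equations (compare \cite{OR}). We denote the formal adjoint by $\dagger$ and the $L^2$-Sobolev space of order $s$ on $\bbs^d$ by $\mathsf H^s$.

\begin{lemma}\label{L:Sob}
Let $v_t$ be vector fields on $\bbs^d$, measurable in $t\in[0,T]$ and bounded in every $C^k$. Then, for each $s\in\bbr$,
\[
\langle\calL_{v_t}^\dagger f,f\rangle_{\mathsf H^s}\le C_s\|f\|_{\mathsf H^s}^2,\qquad f\in\mathsf H^{s+2}.
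\]
The problem $\partial_tp=\calL_{v_t}^\dagger p$, $p_0=p_{\rm in}$, has a unique solution, which is bounded in every $\mathsf H^s$. All constants depend on $v$ only through its $C^k$ bounds.
\end{lemma}
\begin{proof}
See Appendix \ref{A:Sob}.
\end{proof}

\section{A refined Laplace principle}\label{sec:3}

In this section and the next, we fix $T>0$. Constants may depend on $d,\lambda,\sigma,\calE,p_{\rm in}$ and $T$, but not on $\alpha$, $N$ or $\ell$, and $\alpha$ is assumed large. We write $O(\eps^\infty)$ for a quantity that is $O(\eps^k)$ for every $k$. By \textbf{(E)} and compactness, $\calE\ge cr^q$ on $M$. Hence
\begin{equation}\label{tail}
w_\alpha=O(\eps^\infty)\quad\text{on }\{r\ge\sqrt\eps\}.
\end{equation}
We use the cutoff $\chi_\eps:=\min\{1,(2-r/\sqrt\eps)_+\}$.

\subsection{The swarm near the minimizer}
The field $u_t$ has no uniform regularity near $\calC$. Nevertheless, near $x^*$ the swarm is very close to a smooth density.

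\begin{proposition}\label{P:local}
There are a deterministic smooth even function $\hat p$ with $\hat p_t(x^*)>0$, random even functions $p_t$ with $\|p_t-\hat p_t\|_{C^2}\le C\sqrt\eps$, and events $\Omega_\alpha$ with $\bP(\Omega_\alpha)\to1$, such that on $\Omega_\alpha$
\begin{equation}\label{local}
\Big|\int f\,\d\rho_t-\int fp_t\,\d x\Big|\le\eps^{d+9/2}\Lip(f)
\end{equation}
for all $t\le T$ and all Lipschitz $f$ supported in $\{r\le2\sqrt\eps\}$.
\end{proposition}

\begin{proof}
\textbf{Step 1: A smooth substitute for the field.}
Define the stopping time
\[
\tau:=T\wedge\inf\Big\{t:\int w_\alpha\,\d\rho_t\le\eps^{d+1}\Big\}.
\]
By \eqref{tail}, $\mu_t(r\ge\sqrt\eps)=O(\eps^\infty)$ for $t<\tau$. Let $\chi$ be a smooth function of $r$, equal to $1$ for $r\le1/2$ and to $0$ for $r\ge1$. Put $\hat v:=\chi u^*$ and
\[
v_t(x):=\chi(x)\int_{\{r(y)<\sqrt\eps\}}\log_xy\,\d\mu_t(y)\quad(t<\tau),\qquad v_t:=\hat v\quad(t\ge\tau).
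\]
The logarithm is smooth in the region used here. Therefore $\|v_t-\hat v\|_{C^k}\le C_k\sqrt\eps$ for every $k$, and for $t<\tau$,
\begin{equation}\label{uv}
u_t=v_t+O(\eps^\infty)\ \text{ on }\{r\le\tfrac12\},\qquad|u_t|+|v_t|\le C(r+\sqrt\eps)\ \text{ on }\bbs^d .
\end{equation}
Let $p$ and $\hat p$ be the solutions given by Lemma \ref{L:Sob} for $v$ and $\hat v$. By uniqueness, they are even and $p$ is adapted. Their difference solves the equation for $v$ with the source $(\calL_v^\dagger-\calL_{\hat v}^\dagger)\hat p$, so it is $O(\sqrt\eps)$ in every $\mathsf H^s$. At $x^*$ we have $\hat v=0$, $\operatorname{div}\hat v=-d$ and $\Delta|\hat v|^2=2d$. Hence
\[
\hat p_t(x^*)=e^{d(\lambda+\sigma^2)t}p_{\rm in}(x^*)>0 .
\]

\noindent\textbf{Step 2: Coupling.}
Let $\tilde X^i$ solve \eqref{SDE} driven by $v_t$, with the same initial point and Brownian motion as $X^i$. Let $\tilde\rho_t$ be the empirical measure of the $\tilde X^i_t$, or the law if $N=\infty$. Let $S_i$ be the first time at which $r(X^i)\ge1/2$. By \eqref{uv}, Doob's inequality and Gr\"onwall's lemma,
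\[
\bE\sup_{t\le S_i\wedge\tau}|X^i_t-\tilde X^i_t|^2=O(\eps^\infty).
\]
In particular, outside an event of probability $O(\eps^\infty)$, both particles satisfy $r\ge1/4$ at time $S_i$ whenever $S_i<\tau$.

Next we show that they are unlikely to come back. For $\psi:=(\eps+\sin^2r)^{-k}$, the second bound in \eqref{uv} gives $|\calL_{u_t}\psi|+|\calL_{v_t}\psi|\le C_k\psi$ for $t<\tau$. Thus $e^{-C_kt}\psi$ is a supermartingale along either particle up to time $\tau$. We have $\psi\le C_k$ on $\{r\ge1/4\}$ and $\psi\ge(5\eps)^{-k}$ on $\{r\le2\sqrt\eps\}$. So a particle that lies in the first set at time $S_i$ enters the second during $[S_i,\tau]$ with probability $O(\eps^k)$. Since $k$ is arbitrary, averaging over $i$ gives
\begin{equation}\label{couple}
\bE\sup_{t\le\tau}\sup_f\Big|\int f\,\d(\rho_t-\tilde\rho_t)\Big|=O(\eps^\infty),
\end{equation}
where $f$ ranges over the $1$-Lipschitz functions supported in $\{r\le2\sqrt\eps\}$.

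\smallskip
\noindent\textbf{Step 3: Fluctuations.}
Let $s=d+2$ and $\Xi_t:=\tilde\rho_t-p_t$. The map $x\mapsto\delta_x$ is bounded in $\mathsf H^{2-s}$ and of class $C^2$ into $\mathsf H^{-s}$. By It\^o's formula, $\d\Xi=\calL_{v_t}^\dagger\Xi\,\d t+\d\mathcal M$ in $\mathsf H^{-s}$, where $\mathcal M$ is a martingale. By independence, the trace of its quadratic variation is at most $Ct/N$, and $\bE\|\Xi_0\|^2_{\mathsf H^{-s}}\le C/N$. Both terms are absent if $N=\infty$. It\^o's formula for $\|\Xi\|^2_{\mathsf H^{-s}}$, Lemma \ref{L:Sob}, and the Burkholder--Davis--Gundy and Gr\"onwall inequalities give
\[
\bE\sup_{t\le T}\|\Xi_t\|_{\mathsf H^{-s}}^2\le C/N .
\]
Let $f$ be as in \eqref{couple}. Since $\Xi_t$ has bounded total variation, mollifying $f$ at scale $h$ yields
\[
\Big|\int f\,\d\Xi_t\Big|\le Ch+Ch^{1-s}\|\Xi_t\|_{\mathsf H^{-s}} .
\]
We take $h=\eps^{d+5}$, so that $N^{-1/2}\le h^s$ by \textbf{(S)}. The supremum in $t$ of the right-hand side then has expectation $O(\eps^{d+5})$. By \eqref{couple} and Markov's inequality, \eqref{local} holds for all $t\le\tau$ on an event $\Omega_\alpha$ of probability $1-O(\sqrt\eps)$.

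\smallskip
\noindent\textbf{Step 4: Removal of the stopping time.}
On $\Omega_\alpha$, apply \eqref{local} at time $\tau$ to $f=w_\alpha\chi_\eps$, for which $\Lip(f)\le C\eps^{-2}$. Both $w_\alpha$ and $p_\tau$ are bounded below by a positive constant on $\{r\le\eps\}$. Hence $\int w_\alpha\,\d\rho_\tau\ge c\eps^d>\eps^{d+1}$. Since $t\mapsto\int w_\alpha\,\d\rho_t$ is continuous, this forces $\tau=T$.
\end{proof}

\subsection{Expansion of the consensus field}
Let $\gamma$ be the probability density on $\bbr^d$ proportional to $\exp(-(\xi\cdot H\xi)^{q/2})$, and set
\[
y(\eta):=\frac{e+\eta}{\sqrt{1+|\eta|^2}},\qquad a_t(\xi):=\xi\cdot\nabla\log\hat p_t(e)-\Pi(\xi)+\int\Pi\gamma .
\]

\begin{proposition}\label{P:Laplace}
Uniformly on $\Omega_\alpha$, and uniformly in $t\le T$ and $x\in\bbs^d$,
\[
u_t(x)=\int_{\bbr^d}\log_xy(\eps\xi)\,\big(1+\eps a_t(\xi)\big)\gamma(\xi)\,\d\xi+o(\eps).
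\]
\end{proposition}

\begin{proof}
Let $F$ be even, with $|F|\le C$ and $\Lip(F)\le C\eps^{-3}$. By \eqref{tail} and \eqref{local},
\[
\int Fw_\alpha\,\d\rho_t=\int Fw_\alpha\chi_\eps p_t\,\d x+O(\eps^{d+3/2}).
\]
On the cap around $e$ we substitute $x=y(\eps\xi)$, so that $|\xi|\le3\eps^{-1/2}$. The chart $y(\eta)$ agrees with $\exp_e\eta$ up to $O(|\eta|^3)$, and its Jacobian is $1+O(|\eta|^2)$. By \textbf{(E)}, the quantity
\[
\eps^{-1}\big(\alpha\calE(y(\eps\xi))-(\xi\cdot H\xi)^{q/2}\big)
\]
tends to $\Pi(\xi)$ and is bounded by $C|\xi|^{q+1}$. We also have $\alpha\calE(y(\eps\xi))\ge c|\xi|^q$ and
\[
p_t(y(\eps\xi))=p_t(e)\Big(1+\eps\,\xi\cdot\nabla\log\hat p_t(e)+O\big(\eps^{3/2}(1+|\xi|^2)\big)\Big).
\]
By dominated convergence, the density multiplying $F$ can be expanded to first order in $\eps$ in $L^1(\d\xi)$. Dividing by the same expansion for $F=1$, we obtain
\begin{equation}\label{Fexp}
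\int F\,\d\mu_t=\int F(y(\eps\xi))(1+\eps a_t)\gamma\,\d\xi+o(\eps),
\end{equation}
uniformly in $F$ and $t$.

It remains to handle the discontinuity of the kernel. Let $\delta':=\delta+\eps^3$ and
\[
F_1(y):=\min\{1,|x\cdot y|/\delta'\}\log_xy,\qquad F_2(y):=(2-|x\cdot y|/\delta')_+ .
\]
Both functions are admissible in \eqref{Fexp}. By \textbf{(L)}, both $|\ell(x,\cdot)-F_1|$ and $|\log_x(\cdot)-F_1|$ are at most $\pi F_2$. The part of the support of $F_2(y(\eps\xi))$ in $\{|\xi|\le\eps^{-1/2}\}$ lies in a slab of width $O(\delta'/\eps)=o(\eps)$. Since $(1+|a_t|)\gamma\le Ce^{-c|\xi|}$, the integral of $F_2(y(\eps\xi))$ against this function is $o(\eps)$. By \eqref{Fexp}, $\int F_2\,\d\mu_t=o(\eps)$ as well. Applying \eqref{Fexp} to $F_1$ finishes the proof.
\end{proof}

\subsection{The layer around the cut locus}
We can now describe the diffusivity $|u_t|^2$ at all distances from $\calC$.

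\begin{lemma}\label{L:layer}
The following hold uniformly on $\Omega_\alpha$ and for $t\le T$.
\begin{enumerate}
\item[(i)] For each $h>0$, $u_t\to u^*$ uniformly on $\{|Z|\ge h\}$.
\item[(ii)] There are $K_0,c>0$ and $h_0\in(0,1/4)$ such that $|u_t|\ge c\min\{|Z|/\eps,1\}$ for $K_0\eps^2\le|Z|\le h_0$.
\item[(iii)] Uniformly in $\theta$ and for bounded $\zeta:=Z/\eps^2$,
\[
\eps^{-2}|u_t|^2\to U(t,\theta,\zeta):=\Lambda(\theta)\big((\zeta-\zeta_t(\theta))^2+\omega(\theta)^2\big).
\]
Here $\Lambda>0$, $\omega\ge0$ and $\zeta_t(\theta)$ are deterministic continuous functions, and $\sigma^2\Lambda\omega=\pi b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate from Proposition \ref{P:Laplace}. For the other parts, let $|Z|\le1/2$, $Z':=Z/\sqrt{1-Z^2}$ and $\eta^\perp:=\eta-(\theta\cdot\eta)\theta$. The sign of $x\cdot y(\eta)$ is exactly that of $Z'+\theta\cdot\eta$. Expanding the remaining factors in \eqref{log} gives
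\[
\log_xy(\eta)=\frac\pi2\sgn(Z'+\theta\cdot\eta)(e+\eta^\perp)-(\theta\cdot\eta)e+O(|Z|+|\eta|^2).
\]
Put $\varsigma:=(\theta\cdot H^{-1}\theta)^{1/2}$. Under $\gamma$, the variable $\theta\cdot\xi/\varsigma$ has the even, continuous and positive density $\gamma_1$. Hence Proposition \ref{P:Laplace} yields
\begin{equation}\label{uexp}
\begin{aligned}
u_t(x)={}&\pi\Big(\int_0^{Z'/(\eps\varsigma)}\gamma_1\Big)e
+\frac{\pi\eps}2\int\sgn\Big(\frac{Z'}\eps+\theta\cdot\xi\Big)\big(a_t(\xi)e+\xi^\perp\big)\gamma\,\d\xi\\
&+O(|Z|)+o(\eps).
\end{aligned}
\end{equation}
In particular, $|u_t|\ge2c\min\{|Z|/\eps,1\}-C(\eps+|Z|)$. This gives (ii) for large $K_0$ and small $h_0$.

For (iii), we differentiate the identity $\int|\theta\cdot\xi|\gamma\,\d\xi=\nu_1\varsigma$ with respect to $\theta\in\bbr^d$ and find
\[
\int\sgn(\theta\cdot\xi)\,\xi\,\gamma\,\d\xi=\nu_1H^{-1}\theta/\varsigma .
\]
The component of this vector along $\theta$ is $\nu_1\varsigma$. Its component orthogonal to $\theta$ therefore has length $\nu_1\varsigma\tan\angle(\theta,H^{-1}\theta)$. Setting $Z=\eps^2\zeta$ in \eqref{uexp}, we obtain (iii) with
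\begin{gather*}
\Lambda=\frac{\pi^2\gamma_1(0)^2}{\varsigma^2},\qquad\omega=\frac{\nu_1\varsigma^2}{2\gamma_1(0)}\tan\angle(\theta,H^{-1}\theta),\\
\zeta_t(\theta)=-\frac{\varsigma}{2\gamma_1(0)}\int\sgn(\theta\cdot\xi)\,a_t\gamma\,\d\xi .
\end{gather*}
The identity $\sigma^2\Lambda\omega=\pi b$ follows from \eqref{cq}.
\end{proof}

\section{Convergence to the sticky process}\label{sec:4}

\begin{theorem}\label{T:limit}
Let $\lambda,\sigma>0$, and assume \textbf{(L)}, \textbf{(E)}, \textbf{(I)} and \textbf{(S)}. For each $\alpha$, take any weak solution of \eqref{model} and any index $i$. Then $X^i$ converges in law in $C([0,\infty);M)$ to the process $\bar X$ of Definition \ref{D:sticky}, which is the unique solution in law of \eqref{sticky}. In particular, locally uniformly in $t$,
\[
\bE\,\calV[\rho_t]\to\calV_\infty(t):=\tfrac12\bE\,r(\bar X_t)^2 .
\]
\end{theorem}

We divide the argument into four steps.

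\smallskip
\noindent$\bullet$ Step A: We bound the time that a particle spends near $\calC$.

\noindent$\bullet$ Step B: We show that a limit process moves only while it is outside $\calC$.

\noindent$\bullet$ Step C: We compute its local time with a test function adapted to the layer.

\noindent$\bullet$ Step D: We identify the limit by a time change.

\begin{proof}
The coefficients in \eqref{SDE} are uniformly bounded, so the laws of $X^i$ are tight. Let $X$ be the limit of a subsequence. In Steps A--C, $Z$, $\theta$ and $u_t$ are evaluated along $X^i$ before passing to the limit. For $h\le h_0$, let $\chi^h:\bbr\to[0,1]$ be continuous, equal to $1$ on $[-h/2,h/2]$ and to $0$ outside $[-h,h]$.

We test martingale properties in the usual way. Fix $t_1<t_2\le T$ and a continuous functional $\Gamma$ of the path on $[0,t_1]$ with $|\Gamma|\le1$. We call $\bE[\Gamma\,(G_{t_2}-G_{t_1})]$ the \emph{defect} of a process $G$.

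\smallskip
\noindent\textbf{Step A: Occupation estimates.}
The semimartingale $Z$ has bounded drift, and $\d\langle Z\rangle=\sigma^2|u_t|^2(1-Z^2)\d t$. Let $\psi\ge0$ be continuous and supported in $[-1/2,1/2]$. It\^o's formula for a second primitive of $\psi$ gives
\begin{equation}\label{occ}
\bE\int_0^T\psi(Z_t)|u_t|^2\,\d t\le C\|\psi\|_{L^1}.
\end{equation}
This is an inequality between measures, so it extends to Borel $\psi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{occ1}
\bE\int_0^T\one_{\{|Z_t|\le h\}}\big(|u_t|+|u_t|^2\big)\d t\le C\sqrt h .
\end{equation}
For $K\ge K_0$, take $\psi(z)=\max\{\eps^2/z^2,1\}\one_{\{K\eps^2\le|z|\le h\}}$ in \eqref{occ}. Lemma \ref{L:layer}(ii) gives
\begin{equation}\label{occ2}
\bE\Big[\one_{\Omega_\alpha}\int_0^T\one_{\{K\eps^2\le|Z_t|\le h\}}\,\d t\Big]\le C\Big(\frac1K+h\Big).
\end{equation}

\noindent\textbf{Step B: The motion of the limit.}
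For $f\in C^2(\bbs^d)$, the process $f(X^i_t)-\int_0^t\calL_{u_s}f\,\d s$ has zero defect. We split the integrand with $\chi^h(Z)$, and use \eqref{occ1} near $\calC$ and Lemma \ref{L:layer}(i) away from it. Since $(1-\chi^h)\calL f$ is continuous, we can pass to the limit. Thus $f(X_t)-\int_0^t(1-\chi^h)\calL f(X_s)\,\d s$ has defect $O(\sqrt h)$. Letting $h\to0$, we find that
\begin{equation}\label{MP1}
f(X_t)-\int_0^t\one_{\{X_s\notin\calC\}}\calL f(X_s)\,\d s\quad\text{is a martingale.}
\end{equation}
This is the first line of \eqref{sticky}.

\smallskip
\noindent\textbf{Step C: The local time of the limit.}
Fix a small $\iota>0$. Let $\phi_0(t,\theta,\cdot)$ be the Cauchy density with center $\zeta_t(\theta)$ and width $\omega(\theta)+\iota$. Then
\[
\frac{\pi\phi_0U}{\Lambda}=(\omega+\iota)\frac{(\zeta-\zeta_t)^2+\omega^2}{(\zeta-\zeta_t)^2+(\omega+\iota)^2}\in[\omega-\iota,\omega+\iota],
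\]
so $|\sigma^2\phi_0U-b|\le C\iota$ everywhere. Choose $K\ge\max\{K_0,1/\iota\}$ such that $\phi_0(t,\theta,\cdot)$ has mass at most $\iota$ outside $[-K,K]$, for all $t$ and $\theta$. We approximate $\phi_0$ uniformly on $\{|\zeta|\le K+1\}$ by a smooth function, cut it off between $K$ and $K+1$, and normalize. This produces a smooth $\phi(t,\theta,\zeta)\ge0$, vanishing for $|\zeta|\ge K+1$, with
\begin{equation}\label{phi}
\int\phi\,\d\zeta=1,\qquad\phi U\le C,\qquad|\sigma^2\phi U-b|\le C\iota\ \text{ for }|\zeta|\le K .
\end{equation}
Here and below, $C$ is independent of $\iota$ and $h$.

Let $\chi_0$ be smooth, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Define
\[
F^\eps(t,x):=|Z|+\chi_0(Z)\int\big(|Z-\eps^2\zeta|-|Z|\big)\phi(t,\theta,\zeta)\,\d\zeta .
\]
This function is smooth. As $\eps\to0$, we have $F^\eps\to|Z|$ and $\partial_tF^\eps\to0$ uniformly, and $F^\eps\to|Z|$ in $C^2$ on $\{|Z|\ge h/2\}$. On $\{|Z|\le h\}$, we have $|\partial_ZF^\eps|\le1$ and $\partial_Z^2F^\eps=2\eps^{-2}\phi(t,\theta,Z/\eps^2)$, while $\nabla_\theta F^\eps$ and $\Delta_\theta F^\eps$ tend to zero uniformly. By \eqref{Lap} and It\^o's formula,
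\begin{equation}\label{ItoF}
F^\eps(t,X^i_t)-\int_0^t(1-\chi^h)\calL_{u_s}F^\eps\,\d s-\mathcal I_1(t)-\mathcal I_2(t)
\end{equation}
is a martingale with quadratic variation at most $Ct$, where
\begin{align*}
|\mathcal I_1(t)|&\le C\int_0^T\one_{\{|Z|\le h\}}\big(|u_s|+|u_s|^2\big)\d s+o(1),\\
\mathcal I_2(t)&:=\sigma^2\int_0^t\eps^{-2}|u_s|^2(1-Z^2)\,\phi(s,\theta,Z/\eps^2)\,\d s .
\end{align*}

\noindent$\bullet$ (Estimate of $\mathcal I_1$): By \eqref{occ1}, $\bE|\mathcal I_1(t)|\le C\sqrt h+o(1)$.

\smallskip
\noindent$\bullet$ (Estimate of $\mathcal I_2$): All other terms in \eqref{ItoF} are bounded, so $\bE\,\mathcal I_2(T)^2\le C$. Thus the complement of $\Omega_\alpha$ contributes $o(1)$ to the expectation. On $\Omega_\alpha$, Lemma \ref{L:layer}(iii) and \eqref{phi} give
\[
\Big|\mathcal I_2(t)-\int_0^t\chi^h(Z)b(\theta)\,\d s\Big|\le C\iota+C\int_0^T\one_{\{K\eps^2\le|Z|\le h\}}\,\d s+o(1).
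\]
By \eqref{occ2}, the left-hand side has expectation at most $C(\iota+h)+o(1)$.

\smallskip
We now let $\alpha\to\infty$ in \eqref{ItoF}. Along $X$, the process
\[
|Z_t|-\int_0^t\big((1-\chi^h)\calL|Z|+\chi^hb\big)\,\d s
\]
has defect $O(\iota+\sqrt h)$. Letting $\iota\to0$ and $h\to0$, we conclude that
\[
|Z_t|-\int_0^t\big(\one_{\{X_s\notin\calC\}}\calL|Z|+\one_{\{X_s\in\calC\}}b\big)\,\d s
\]
is a martingale. We compare this with Tanaka's formula and with \eqref{MP1} for $f=Z$. By uniqueness of the semimartingale decomposition, the local time of $X$ on $\calC$ is
\begin{equation}\label{MP2}
\bar L_t=\int_0^t\one_{\{X_s\in\calC\}}b(X_s)\,\d s .
\end{equation}

\noindent\textbf{Step D: Identification.}
Since $T$ is arbitrary, \eqref{MP1} and \eqref{MP2} hold for all times. Let $A'_t:=\int_0^t\one_{\{X_s\notin\calC\}}\d s$. By \eqref{MP1}, the drift and the quadratic variation of $X$ are bounded by a multiple of $\d A'$. Thus $X$ is constant on every interval on which $A'$ is constant. It follows that $X_t=Y_{A'_t}$, where $Y$ is continuous and solves the martingale problem for $\calL$ up to time $A'_\infty$. If this time is finite, we continue $Y$ on an enlarged probability space. By Lemma \ref{L:Y}, $Y$ is the ideal process, and Tanaka's formula gives $\bar L_t=L_{A'_t}$.

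If $m<d$, then $Y$, and hence $X$, never meets $\{b=0\}$. By \eqref{MP2},
\[
t-A'_t=\int_0^t\frac{\d\bar L}{b(X)}=D_{A'_t},
\]
so $A'=A$. If $m=d$, then \eqref{MP2} gives $L_{A'_t}=0$, so $A'_t\le T_\calC$ by Lemma \ref{L:Y}(i). Since $A'_t=t$ until $X$ reaches $\calC$, we get $A'_t=t\wedge T_\calC=A_t$.

In both cases $X$ has the law of $\bar X$. Hence the whole family converges. The index $i$ was arbitrary for each $\alpha$, so the convergence of $\bE\,\calV[\rho_t]$ follows by averaging.
\end{proof}

\section{Long-time behavior}\label{sec:5}

\subsection{The time spent on the cut locus}
In this subsection, we assume $\kappa>0$ and $m<d$. By \eqref{Lr}, \eqref{Ito} and $\partial_nr=-1$, the process $e^{\kappa s}r(Y_s)^2$ is a supermartingale. Hence $r(Y_s)\to0$ almost surely, and $\bE[\int_0^\infty r(Y_s)\d s\mid Y_0]\le C$. By Lemma \ref{L:b}, the total time that $\bar X$ spends on $\calC$ satisfies
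\begin{equation}\label{Dsum}
D_\infty\asymp\sum_jD^j,\qquad D^j:=\int_0^\infty\frac{\d L_s}{R_j(Y_s)} .
\end{equation}

\begin{lemma}\label{L:tail}
If $\dim E_j\le d-2$, then $\bE e^{cD^j}<\infty$ for some $c>0$. If $\dim E_j=d-1$, then $\bP(D^j>t)\asymp t^{-1/2}$ for $t\ge1$.
\end{lemma}

\begin{proof}
Write $R=R_j$ and $n=d+1-\dim E_j$. Let $x'\in\bbr^n$ be the projection of $x$ onto the orthogonal complement of $E_j$ in $\bbr^{d+1}$. Then $R=|x'|$, and $Z$ is one of the coordinates of $x'$. In particular, $R\ge\cos r$, so $r\ge1$ whenever $R\le1/2$.

If $F(x')$ is homogeneous of degree $k$, its spherical Laplacian is $\Delta_{x'}F-k(k+d-1)F$. So if $F$ is smooth on $\{Z\ge0,\ x'\ne0\}$, then
\begin{equation}\label{hom}
\calL F=\frac{\sigma^2r^2}2\Delta_{x'}F+O(rR^{k-1})\qquad\text{on }\{Z>0\}.
\end{equation}
The same formula holds for $F=\log R$ with $k=0$. All functions below are extended evenly in $Z$.

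\smallskip
\noindent$\bullet$ Case (i) ($n\ge3$): We have $\Delta_{x'}R^{-1/2}=-\frac12(n-\frac52)R^{-5/2}$. Hence, for small $c_0\in(0,1/2)$, the function $F:=R^{-1/2}-c_0ZR^{-3/2}$ satisfies $\Delta_{x'}F\le-cR^{-5/2}$. By \eqref{hom},
\[
\calL F\le-cr^2R^{-5/2}+CrR^{-3/2}\le C'r .
\]
By \eqref{Lr}, $\Phi:=F+2C'r/\kappa$ satisfies $\calL\Phi\le0$. We also have $1/2\le\Phi\le CR^{-1/2}$, and on $\calC$,
\[
\partial_n\Phi\le-c_0R^{-3/2}\le-c\,\Phi/R .
\]
By \eqref{Ito}, $\Phi(Y_s)\exp(c\int_0^sR^{-1}\d L)$ is a positive supermartingale. Therefore $\bE e^{cD^j}\le2\bE\Phi(Y_0)<\infty$.

\smallskip
\noindent$\bullet$ Case (ii) ($n=2$): Put $W:=\int_0^\infty(r/R)(Y_s)\,\d s$. By \eqref{hom}, $\calL R=\sigma^2r^2/(2R)+O(r)$. Moreover, $\partial_nR=0$ and $r/R\le r^2/R+2r$. Thus \eqref{Ito} gives $\bE[W\mid Y_0]\le C$.

Next let $G:=-\log R\ge0$. Since $\calL G=O(r/R)$ and $\partial_nG=0$,
\[
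G(Y_s)=G(Y_0)+M^G_s+O(W),\qquad Q:=\langle M^G\rangle_\infty=\sigma^2\int_0^\infty\frac{r^2}{R^2}\,\d s+O(W),
\]
where we used $|\nabla G|^2=R^{-2}-1$. We first estimate the tail of $Q$, and then compare $D^j$ with $Q$.

\smallskip
$\diamond$ (Upper bound for $Q$): The local martingale $M^G$ is bounded below by the integrable variable $-G(Y_0)-CW$. It converges, because $G(Y_s)\to0$ and $W<\infty$. Let $T_a$ be the first time at which $|M^G|=a$. Then $\bE M^G_{T_a}=0$, and so $\bE|M^G_{T_a}|\le C$. It follows that $\bP(T_a<\infty)\le C/a$ and $\bE\langle M^G\rangle_{T_a}\le Ca$. Taking $a=\sqrt t$, we obtain
\begin{equation}\label{Qup}
\bP(Q>t)\le Ct^{-1/2},\qquad\bE[Q\wedge t]\le C\sqrt t .
\end{equation}

$\diamond$ (Lower bound for $Q$): By Fatou's lemma, $\bE[M^G_\infty\mid Y_0]\le0$. We also have $\bE[M^G_\infty\mid Y_0]\le C-G(Y_0)$, which is negative with positive probability by \textbf{(I)}. Thus $\bE M^G_\infty<0$. From
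\[
0=\bE M^G_{T_a}\le a\,\bP(T_a<\infty)+\bE[M^G_\infty\one_{\{T_a=\infty\}}]
\]
we deduce that $\bP(T_a<\infty)\ge c/a$ for large $a$. Now apply Doob's inequality to $M^G$, stopped when its quadratic variation exceeds $t$. With \eqref{Qup}, this gives
\[
c/a\le\bP(T_a<\infty)\le\bP(Q>t)+C\sqrt t/a^2 .
\]
Taking $a$ to be a large multiple of $\sqrt t$, we obtain $\bP(Q>t)\ge ct^{-1/2}$ for $t\ge1$.

\smallskip
$\diamond$ (Comparison of $D^j$ and $Q$): Let $\varphi\in[0,\pi]$ be the polar angle of $x'$ in the half-plane $\{Z\ge0\}$, and let $g:=\varphi(\pi-\varphi)/\pi$. Then $g$ is bounded, $\Delta_{x'}g=-2/(\pi R^2)$ and $\partial_ng=1/R$. By \eqref{Ito} and \eqref{hom},
\[
D^j=\frac Q\pi-M^g_\infty+O(1+W),\qquad\langle M^g\rangle_\infty\le C(Q+W).
\]
By the Burkholder--Davis--Gundy inequality and \eqref{Qup},
\[
\bE|M^g_\infty|^{3/4}\le C\,\bE(Q+W)^{3/8}<\infty .
\]
Hence $\bP(|D^j-Q/\pi|>t)=O(t^{-3/4})$, and the claim follows from the two bounds for $Q$.
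\end{proof}

\subsection{Three regimes of convergence}

\begin{theorem}\label{T:long}
Suppose that $2\lambda>d\sigma^2$, and let $m$ be the largest multiplicity of an eigenvalue of $H$. Then $\calV_\infty$ is non-increasing, and the following hold.
\begin{enumerate}
\item[(i)] If $m\le d-2$, then $\calV_\infty(t)\le Ce^{-ct}$ for some $c,C>0$.
\item[(ii)] If $m=d-1$, then $\calV_\infty(t)\asymp t^{-1/2}$ for $t\ge1$.
\item[(iii)] If $m=d$, then $\bar X$ is absorbed on $\calC$ with probability
\[
\mathsf p=\int_M\frac{S(r(x))}{S(\pi/2)}\,p_{\rm in}(x)\,\d x>0,\qquad S(r):=\int_0^r\frac{z^{\beta}}{\sin^{d-1}z}\,\d z,
\]
and converges to $x^*$ otherwise. Consequently, $\calV_\infty(t)\to\pi^2\mathsf p/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
For every $H$, the process $e^{\kappa s}r(Y_s)^2$ is a supermartingale, and $r(Y_s)\to0$. Since the $A_t$ are stopping times that increase with $t$, the function $\calV_\infty$ is non-increasing. For (iii), we note that $\calL S(r)=0$ for $0<r<\pi/2$. Thus $S(r(Y_{s\wedge T_\calC}))$ is a bounded martingale, and its limit is $S(\pi/2)\one_{\{T_\calC<\infty\}}$.

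For $m<d$, we claim that
\begin{equation}\label{sandwich}
\frac{\pi^2}8\bP(D_\infty>t)\le\calV_\infty(t)\le\frac{\pi^2}8\bP(D_\infty>t/2)+Ce^{-\kappa t/4}.
\end{equation}
If $D_\infty>t$, then $D_\infty>D_{A_t}$ by \eqref{clock}, so $Y$ visits $\calC$ after time $A_t$. By the maximal inequality for the supermartingale $r(Y)^2$, this has probability at most $(2/\pi)^2\bE\,r(Y_{A_t})^2$. This proves the lower bound.

If $D_\infty\le t/2$, then $A_t\ge t/2$. By the maximal inequality again, $\sup_{s\ge t/2}r(Y_s)^2$ exceeds $e^{-\kappa t/4}$ with probability at most $Ce^{-\kappa t/4}$. This proves the upper bound. Parts (i) and (ii) now follow from \eqref{sandwich}, \eqref{Dsum} and Lemma \ref{L:tail}.
\end{proof}

\subsection{An upper bound on the rate}
Even in the exponential regime, the rate cannot be made large by strengthening the drift.

\begin{theorem}\label{T:rate}
For all $\lambda,\sigma>0$ and every $H$, there is $c>0$ such that
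\[
\calV_\infty(t)\ge c\,e^{-\vartheta t}\quad\text{for all }t\ge0,\qquad\vartheta:=2(d+2)c_q\sigma^2(\cond H-1).
\]
\end{theorem}

\begin{proof}
Let $\theta_0\in\calC$ be a unit eigenvector of $H^{-1}$ with eigenvalue $l_0$, and let $\varrho$ be the spherical distance from $\theta_0$. Put
\[
a:=\min\{1/2,1/\beta\},\qquad K:=2(d+2),\qquad z:=\pi/2-r,
\]
and define
\[
\Phi:=(1-\varrho^2/a^2)_+^4\,e^{-Kz/a}.
\]
On the support of $\Phi$ we have $r\ge1$, so $\Phi\le r^2$.

\smallskip
\noindent$\bullet$ (Estimate outside $\calC$): Where $\Phi>0$, let $G:=\log\Phi$ and $y:=(1-\varrho^2/a^2)^{-1}$. We have $\Delta\varrho^2\le2d$ and $\Delta z\le0$. We also have $\nabla\varrho\cdot\nabla z\ge0$, because $z$ does not decrease along short geodesics issuing from $\theta_0$. Therefore
\[
a^2\Delta G\ge-8dy-16(y^2-y),\qquad a^2|\nabla G|^2\ge64(y^2-y)+K^2 .
\]
By Young's inequality,
\begin{align*}
\frac{2a^2\calL\Phi}{\sigma^2r^2\Phi}&=a^2\Big(\Delta G+|\nabla G|^2+\frac\beta r\nabla z\cdot\nabla G\Big)\ge a^2\Big(\Delta G+\frac12|\nabla G|^2-\frac{\beta^2}2\Big)\\
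&\ge16y^2-8(d+2)y+2(d+2)^2-\frac12>0 .
\end{align*}

\noindent$\bullet$ (Estimate on $\calC$): Here $\partial_n\Phi=-K\Phi/a$, and
\[
\tan\angle(\theta,H^{-1}\theta)\le\frac{|(H^{-1}-l_0I)\theta|}{\theta\cdot H^{-1}\theta}\le(\cond H-1)\varrho .
\]
Hence $b\,\partial_n\Phi\ge-\vartheta\Phi$.

\smallskip
We evaluate \eqref{Ito} at time $A_t$ and use \eqref{MP2}. The two estimates show that $e^{\vartheta t}\Phi(\bar X_t)$ is a submartingale. Therefore $2\calV_\infty(t)\ge e^{-\vartheta t}\bE\Phi(\bar X_0)$, and $\bE\Phi(\bar X_0)>0$ by \textbf{(I)}.
\end{proof}

\begin{remark}
Suppose that the conclusion of \cite[Theorem 4.1]{HKP} held for \eqref{model} with some rate $c>0$ independent of $\alpha$. By Theorem \ref{T:limit} and monotonicity, it would give $\calV_\infty(t)\le e^{-ct}\calV_\infty(0)$. This is impossible for every $c$ when $m\ge d-1$, and in particular for every objective on $\mathbb{RP}^2$ satisfying \textbf{(E)}. For general $H$, it is impossible when $c>\vartheta$. As in \cite{HKP}, the time horizon is fixed before $\alpha$ is taken large. We make no claim about $t\to\infty$ at fixed $\alpha$.
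\end{remark}

\section{Examples on the special orthogonal group}\label{sec:6}

On $SO(3)$, the angle of the rotation relative to the minimizer is $2r$, and $\calC$ consists of the rotations that differ from the minimizer by a half-turn. We assume $2\lambda>3\sigma^2$.

\subsection{Alignment of vectors}
Given $v_1,\dots,v_k\in\bbr^3$, not all parallel, and $O^*\in SO(3)$, consider the least-squares objective
\[
\calE(O)=\sum_{l=1}^k|Ov_l-O^*v_l|^2 .
\]
It satisfies \textbf{(E)} with $q=2$ and with $H$ proportional to $\sum_l(|v_l|^2I-v_lv_l^\top)$. All three regimes of Theorem \ref{T:long} occur.
\begin{itemize}
\item For two unit vectors at an angle $\varphi\in(0,\pi/2)$, the eigenvalues are proportional to $1-\cos\varphi$, $1+\cos\varphi$ and $2$. The decay is exponential.
\item For two orthonormal vectors, they are proportional to $1,1,2$. The decay is of order $t^{-1/2}$.
\item For three orthonormal vectors, $H$ is scalar, and consensus fails.
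\end{itemize}

\subsection{The Ackley function}
The test function of \cite[Section 5.3]{HKP} is a smooth function of $r$ with positive derivative at $0$. It satisfies \textbf{(E)} with $q=1$ and scalar $H$, so the cut locus is absorbing. For Haar initial data and the values $\lambda=1$, $\sigma=0.2$ used there, Theorem \ref{T:long}(iii) gives
\[
\mathsf p=\frac4{\pi S(\pi/2)}\int_0^{\pi/2}S(r)\sin^2r\,\d r\approx0.039,\qquad S(r)=\int_0^r\frac{z^{50}}{\sin^2z}\,\d z .
\]
Thus about four percent of the limiting swarm ends a half-turn away from the minimizer.

This does not contradict the decay observed in \cite{HKP}. That experiment uses $N=150$ and $\alpha=10^9$, which is far from the regime \textbf{(S)}. When one particle carries essentially all the weight, the logarithms cannot cancel. We have not tried to optimize the exponent in \textbf{(S)}, and we do not know the smallest $N$ for which the sticky limit appears.

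\appendix
\section{Proofs of the preliminary lemmas}\label{sec:A}

\subsection{Proof of Lemma \ref{L:Y}}\label{A:Y}
Near $\pm e$, equation \eqref{SDE} driven by $u^*$ has Lipschitz coefficients. Away from $\pm e$, the operator $\calL$ is elliptic, with continuous diffusion coefficient and bounded measurable drift. Well-posedness follows by localization \cite[Chapters 6 and 7]{SV}.

Near $\pm e$, the process $\log r(Y)$ has bounded drift and diffusion coefficients, so $Y$ does not reach $\pm e$. On each set $\{r\ge c\}$, a time change with rate bounded above and below turns $Y$ into a Brownian motion with bounded drift. Brownian motion on $\bbs^d$ does not hit a submanifold of codimension at least two, and its local time on $\calC$ is positive immediately after it hits $\calC$. Girsanov's theorem transfers both properties to $Y$, which proves (i).

For (ii), we apply It\^o's formula to the process obtained from $Y$ by replacing the coordinate $Z$ with $|Z|$. We use Tanaka's formula, the invariance of $\calL$ under $Z\mapsto-Z$, and the fact that $Y$ spends zero time on $\calC$.

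\subsection{Proof of Lemma \ref{L:b}}\label{A:b}
The first assertion is clear. Let $l_j$ be the distinct eigenvalues of $H^{-1}$, and let $\theta_j$ be the component of $\theta$ in $E_j$. The component of $H^{-1}\theta$ orthogonal to $\theta$ has squared length
\[
\sum_{j<k}(l_j-l_k)^2|\theta_j|^2|\theta_k|^2\asymp\sum_j|\theta_j|^2R_j^2,\qquad R_j^2=1-|\theta_j|^2 .
\]
Choose $j_0$ with $|\theta_{j_0}|$ maximal, so that $R_{j_0}=\min_jR_j$. The last sum is at least $R_{j_0}^2/d$, and it is at most $R_{j_0}^2+\sum_{j\ne j_0}|\theta_j|^2=2R_{j_0}^2$. Since $\theta\cdot H^{-1}\theta\asymp1$, the lemma follows.

\subsection{Proof of Lemma \ref{L:Sob}}\label{A:Sob}
The Laplacian of $\bbs^d$ is the sum of the squares of the rotation fields $x_k\partial_l-x_l\partial_k$, $k<l$. Also, $|v|^2$ is the sum of the squares of the Cartesian components of $v$. Therefore
\[
\calL_v^\dagger=\sum_{j\ge1}V_j^2+V_0+g,
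\]
where the vector fields $V_j$ and the function $g$ are bounded in every $C^k$. Let $J:=(1-\Delta)^{s/2}$. By the pseudodifferential calculus \cite{Ta}, $JV_jJ^{-1}=V_j+K_j$, where the $L^2$ operator norm of $K_j$ is controlled by finitely many derivatives of $V_j$. Moreover, $V_j^\dagger=-V_j-\operatorname{div}V_j$. With $F=Jf$, we obtain in $L^2$
\[
\langle(V_j+K_j)^2F,F\rangle\le-\|V_jF\|^2+C\|V_jF\|\|F\|+C\|F\|^2\le C'\|F\|^2 .
\]
The terms $V_0$ and $g$ contribute $O(\|F\|^2)$ in the same way. This proves the inequality, and uniqueness follows from Gr\"onwall's lemma. The inequality remains valid, with the same constant, when $\iota\Delta$ is added to the operator for $\iota>0$. Solving the resulting parabolic equations and letting $\iota\to0$ gives existence and the stated bounds.

\end{document}
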